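# Optimal adaptive testing: Exact conditions for repeating the most informative task

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal assigns a sequence of tasks to an agent who knows his type, wants to pass, and can secretly underperform at no cost. For success-or-failure tasks, Deb and Stewart (2018) show that the statistically optimal test remains optimal if one task is most informative and good types are at least as able as bad types on every task. I give a necessary and sufficient condition, allowing finitely many types and finite score scales with full support. A test that repeats a given task solves both the statistical and the strategic problem, at all priors and test lengths, if and only if three conditions hold. The task is most informative; higher scores on *this task* favor good types; and its score distributions either form a one-parameter exponential family or coincide across good types. If only the last condition fails, then for every sufficiently long test there is a prior at which inducing deliberate failure reduces the probability of error by a fixed proportion.

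**Keywords.** Adaptive testing, comparison of experiments, exponential families, strategic underperformance.

**JEL classification.** C44, D82, D83.

## 1. Introduction

This paper determines when an examiner who has a most informative task can ignore incentives. A principal assigns tasks one at a time and then passes or fails an agent. She wants to pass only good types. Every type wants to pass, and he may perform below his ability if doing so leads to a more favorable continuation.

A statistician with a most informative experiment should repeat it (Blackwell 1953, DeGroot 1962). Deb and Stewart (2018), henceforth DS, extend this conclusion to a strategic agent whose tasks end in success or failure. Their main result (DS, Theorem 2) assumes that one task is most informative and that, on every task, each good type is at least as able as each bad type. Any test that is optimal under full effort is then optimal against a strategic agent. Their partial converse (DS, Theorem 3) constructs a new task set, so it does not settle whether the conclusion holds in a given environment. Neither result covers tasks with partial credit.

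Theorem 1 identifies exactly the environments, with binary or graded scores, in which a test that repeats a task $q$ solves both problems at all priors and lengths. The task must be most informative. Its likelihood ratios must favor good types at higher scores, but no such restriction applies to the other tasks. Finally, unless all good types perform identically on $q$, its score distributions must form a one-parameter exponential family. Every binary task satisfies this last condition, which explains its absence from DS. Their theorem is a special case.

The last condition matters because, outside an exponential family, different good types are best recognized by different ways of adding up scores. The principal would then like the agent to choose how he is graded. He has no message to send, but he can fail on purpose. This signal wastes periods, and bad types can copy it. Theorem 2 shows that, given monotone likelihood ratios, it is nevertheless worth using at some priors *whenever* the last condition fails. Theorem 3 shows that if either monotonicity or the last condition fails, one can add a strictly less informative task that the principal must use at some prior and length.

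Section 6 dispenses with informativeness. For a monotone exponential task, a weaker, one-sided comparison is necessary and sufficient for repetition to be optimal at all priors and lengths (Theorem 4). In the binary model, apart from ties and environments in which testing is useless, this yields an exact condition for counting successes on one task always to be optimal (Theorem 5). Section 7 bounds the cost of repeating a monotone, most informative task outside the exponential case (Theorem 6).

### Related literature

The model and the benchmark are those of DS. I also borrow two of their ideas: using an early task to sort good types (their Examples 4 and 6) and relabeling outcomes (their Theorem 3). Those examples rely on noncomparable or time-varying tasks. Here a single repeated task suffices.

Hancart (2022) studies menus of tests for an accept-or-reject decision and gives conditions under which a dominated test is offered. Weksler and Zik (2022) show that signaling can overturn Blackwell's ranking. In Theorem 2, there is no menu or separate signal, and sorting must occur through the scores themselves. Cetemen and Dilmé (2026) study dynamic test design with two types and costly manipulation.

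The comparison in Section 6 is related to the order of Lehmann (1988) and to the discernment order of Ball and Kattwinkel (2025), who allow deliberate failure on a single test. Whitmeyer and Zhao (2026) compare exogenous verification signals.

The sufficiency argument builds on the idea of Karlin and Rubin (1956) that one cutoff rule can be most powerful against many alternatives. Pfanzagl (1968) characterizes exponential families by the existence of such rules at every sample size. His result suggests why a free message could help the principal, but it does not address a signal that destroys data. The normal approximation I use for that purpose has the scaling of Strassen (1962).

## 2. Model

### Type space

The finite set of types $\Theta$ is divided into nonempty sets $G$ (good) and $B$ (bad). Each task $r$ in the finite set $Q$ has scores $S_r=\{0,\dots,n_r\}$, where $n_r\ge1$. The task is *binary* if $n_r=1$.

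When type $k$ is assigned $r$, he privately draws a *potential score* $z$ with probability $\theta_k(z|r)>0$, independently of the past. He then submits any score $s\le z$ at no cost. The principal observes only $s$. *Full effort* means always submitting $z$, and anything else is *shirking*.

### Tests

The principal commits to a test of length $T\ge 1$. Tests are defined recursively. A test of length $0$ is a probability of passing. A test of length $T$ is a distribution $\tau$ over first tasks together with a continuation test of length $T-1$ for each task and submitted score. If $v_k(r,s)$ is type $k$'s maximal probability of passing that continuation, his value from the whole test is
$$v_k=\sum_{r}\tau(r)\sum_{z\in S_r}\theta_k(z|r)\max_{s\le z}v_k(r,s).\tag{1}$$
A *menu* is a finite set of tests of length $T$ from which the agent chooses. For a menu, $v_k$ denotes his largest value.

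With binary tasks, this is the model of DS. Their effort $a$ corresponds to keeping a success with probability $a$. By Kuhn's theorem, their hidden lotteries over deterministic tests are equivalent to randomization at each history.

### Principal's payoff

For weights $w\in\mathbb R_+^\Theta$ and any $v\in\mathbb R^\Theta$, write
$$\langle w,v\rangle=\sum_{i\in G}w_iv_i-\sum_{j\in B}w_jv_j.$$
At prior $w$, the principal's payoff is $\langle w,v\rangle$. Rescaling $w$ does not affect her problem, so I often leave priors unnormalized. An *optimal test* maximizes this payoff, and one exists by compactness. Equivalently, it minimizes the *error*
$$\sum_{i\in G}w_i(1-v_i)+\sum_{j\in B}w_jv_j.$$

## 3. Benchmark: Testing under full effort

An *optimal full-effort test* (OFT) maximizes the principal's payoff on the assumption that the agent never shirks.

Fix a task $q\in Q$ throughout. Write $S=S_q$ and $p_k=\theta_k(\cdot|q)$. Let $P_k$ be the law of independent draws from $p_k$, with expectation $E_k$. Omitting the type subscript denotes the vector over types.

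A *$q$-test* assigns $q$ at every history. It is described by a verdict $V:S^T\to[0,1]$. The best full-effort payoff from a $q$-test is
$$F_T(w)=\max_V\,\langle w,EV\rangle=\sum_{h\in S^T}\langle w,P(h)\rangle^+.\tag{2}$$
The *Bayes test* is the $q$-test that passes exactly when $\langle w,P(h)\rangle>0$. It attains (2), uniquely among $q$-tests if $\langle w,P(h)\rangle$ is never zero. Its error under full effort is
$$\sum_{h\in S^T}\min\Big\{\sum_{i\in G}w_iP_i(h),\ \sum_{j\in B}w_jP_j(h)\Big\}.\tag{3}$$

## 4. Informativeness

Task $q$ is *more informative* than $r$ if
$$\sum_{s\in S_r}\langle w,\theta(s|r)\rangle^+\le F_1(w)\quad\text{for all }w.\tag{4}$$
DS require that, at every belief, the two-state experiment "good versus bad" generated by $r$ be a garbling of the one generated by $q$. With two states, garbling is equivalent to doing weakly worse in every two-action decision problem (Blackwell 1953). The definitions therefore agree.

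The first of the three conditions is:

**(I)** Task $q$ is more informative than every task in $Q$.

**Lemma 1.** *Under (I), the Bayes test is an OFT for every prior and length.*

## 5. Informativeness and optimality

### 5.1 The optimal test

Call a task $r$ *group monotone* if $\theta_i(s|r)/\theta_j(s|r)$ is nondecreasing in $s$ for all $i\in G$ and $j\in B$. For a binary task, this says that $\theta_i(1|r)\ge\theta_j(1|r)$. DS impose this property on all tasks. The second condition imposes it on one:

**(M)** Task $q$ is group monotone.

**Lemma 2.** *Full effort is optimal in any $q$-test whose verdict is nondecreasing in each score. Under (M), the Bayes test has such a verdict, so it earns $F_T(w)$ against a strategic agent.*

With graded scores, (I) and (M) do not make the Bayes test optimal.

**Example 1.** Let $Q=\{q\}$ and $T=3$. Types $1$ and $2$ are good, type $b$ is bad, and the prior is uniform. The score distributions are

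| | $s=0$ | $s=1$ | $s=2$ |
|---|---|---|---|
| $p_1$ | $0.2$ | $0.2$ | $0.6$ |
| $p_2$ | $\eta$ | $0.6-\eta$ | $0.4$ |
| $p_b$ | $0.4$ | $0.4$ | $0.2$ |

Conditions (I) and (M) hold for small $\eta>0$. By continuity, it is enough to calculate at $\eta=0$. The Bayes test passes if there is no zero or there are two top scores. It gives $(v_1,v_2,v_b)=(0.728,1,0.264)$ and has error $0.536/3$.

Now let the first score select the grading rule. After a zero, the agent passes if at least one remaining score is $2$. After a positive score, he passes if both remaining scores are positive. Type $1$ deliberately fails the first task. The values become $(0.84,1,0.36)$, and the error falls to $0.52/3$. ◊

In the example, type $1$ stands out by earning top scores and type $2$ by avoiding zeros. The third condition rules out such differences. Call $q$ *exponential* if there are positive $c_k$ and $g(s)$, and real $\lambda_k$ and $\phi(s)$, such that
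$$p_k(s)=c_k\,g(s)\,e^{\lambda_k\phi(s)}\quad\text{for all }k\text{ and }s.\tag{5}$$
Equivalently, the vectors $\log p_k$ lie on one line when taken modulo constant vectors. Every binary task is exponential, as is every item in the partial credit model of Masters (1982).

**(E)** Either $q$ is exponential or $p_i$ is the same for all $i\in G$.

**Theorem 1.** *The following are equivalent.*

*(a) For every prior and length, some $q$-test is both an OFT and an optimal test.*

*(b) Conditions (I), (M), and (E) hold.*

*Under these conditions, the Bayes test is optimal even among menus, and full effort is optimal in it. If, in addition, $q$ is exponential and every task is group monotone, then every OFT is an optimal test.*

Theorem 2 of DS is the case in which all tasks are binary and group monotone. In their model, statement (a) holds exactly when $q$ is most informative and $q$ itself is group monotone.

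The sufficiency proof does not replace tasks one by one, as DS do. For exponential $q$, it bounds each good type's value by the power of a Neyman–Pearson test whose size is a bad type's value. A single cutoff rule then meets all these bounds at once.

### 5.2 On the necessity of the conditions

The main step in the converse shows that the phenomenon in Example 1 accompanies every failure of (E).

**Theorem 2.** *Suppose (M) holds and (E) fails. There is $\delta>0$ such that, for every sufficiently large $T$, there are a full-support prior and a $q$-test whose error is at most $1-\delta$ times that of the Bayes test. If (I) also holds, no optimal test at this prior makes full effort optimal for every type.*

The prior depends on $T$. In the construction, one good type submits zeros for a number of periods of order $\sqrt T$. This opens a second way to pass that suits him, while raising the standard for the first way. The bad type is less likely to pass, whichever route he takes.

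The same conditions determine whether the choice of task is robust to the alternatives available. Say that $q'$ is *strictly less Blackwell informative* than $q$ if its potential score can be obtained from that of $q$ by type-independent randomization, but not conversely. The set $\{q,q'\}$ then satisfies (I).

**Theorem 3.** *Suppose (M) or (E) fails. There are a task $q'$ strictly less Blackwell informative than $q$, a length $T$, and a full-support prior such that no $q$-test is optimal when $Q=\{q,q'\}$.*

Together, Theorems 1 and 3 give a second equivalence, which makes no reference to effort. Repeating $q$ is optimal at all priors and lengths, in all task sets in which $q$ is most informative, if and only if (M) and (E) hold.

## 6. Noncomparable tasks

Condition (I) counts information that the principal could use only by rewarding low scores. A strategic agent can always submit a low score, which suggests a weaker comparison. Say that $q$ *dominates* $r$ if
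$$\sum_{z\ge s}\big[\theta_i(z|r)-c\,\theta_j(z|r)\big]\le\sum_{z\in S}\big[p_i(z)-c\,p_j(z)\big]^+\tag{6}$$
for all $i\in G$, $j\in B$, $s\in S_r$, and $c\ge0$. Restricting (4) to two types shows that informativeness implies dominance.

If $q$ is exponential and group monotone, (5) can be chosen with $\phi$ nondecreasing and $\lambda_i\ge\lambda_j$ for all $i\in G$ and $j\in B$ (see the proof of Theorem 4). A *cutoff test* is a $q$-test that passes when $\Phi(h)=\sum_t\phi(s_t)$ exceeds a threshold, fails when it is below the threshold, and passes with a fixed probability at equality. For binary $q$, take $\phi(s)=s$, so that a cutoff test counts successes.

**Theorem 4.** *Suppose $q$ is exponential and group monotone. The following are equivalent.*

*(a) Task $q$ dominates every task in $Q$.*

*(b) For every menu, some cutoff test of the same length gives each good type a weakly higher value and each bad type a weakly lower value.*

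*(c) For every prior and length, the Bayes test is optimal among menus.*

*(d) For $T=1$ and every prior, some $q$-test is optimal.*

In the binary model, monotonicity of $q$ can be derived instead of assumed, and two periods are enough to detect any failure.

**Theorem 5.** *Suppose all tasks are binary, and write $x_k=\theta_k(1|q)$. Assume that $x_i\ne x_j$ for all $i\in G$ and $j\in B$, and that on some task some good type is strictly more able than some bad type. The following are equivalent.*

*(a) For every prior and length, some cutoff test is optimal.*

*(b) For every prior and $T\in\{1,2\}$, some $q$-test with a nondecreasing verdict is optimal.*

*(c) For all $i\in G$, $j\in B$, and $r\in Q$,*
$$x_i>x_j,\qquad\frac{\theta_i(1|r)}{\theta_j(1|r)}\le\frac{x_i}{x_j},\qquad\frac{\theta_j(0|r)}{\theta_i(0|r)}\le\frac{1-x_j}{1-x_i}.\tag{7}$$

The two ratio inequalities appear in Lemma 1 of DS, where they characterize informativeness when all tasks are group monotone. Here they apply even when both hypotheses of the DS theorem fail.

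**Example 2.** Types $1$ and $2$ are good, and type $3$ is bad. Their success probabilities are $(0.8,0.7,0.4)$ on $q$ and $(0.5,0.01,0.4)$ on the only other task $r$. Task $r$ is not group monotone. Neither task is more informative, since at equal odds $q$ better separates types $1$ and $3$, while $r$ better separates types $2$ and $3$. Yet (7) holds, so counting successes on $q$ is always optimal. ◊

## 7. Discussion

### 7.1 Menus of tests

When (E) fails, the cost of using the Bayes test is bounded independently of the prior and the length.

**Theorem 6.** *Suppose (I) and (M) hold, and let $K$ be the number of distinct distributions $p_i$ with $i\in G$. For every prior and length, the error of the Bayes test is at most $K$ times that of any menu.*

*Suppose also that, for some $b\in B$, task $q$ is not exponential on $\{i,i',b\}$ for any good types with $p_i\ne p_{i'}$. Then no constant smaller than $K$ is valid for all priors and lengths.*

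### 7.2 Time-varying task sets

Suppose that in period $t$, task $q_t$ dominates every available task and has distributions $c_{kt}g_t(s)e^{\lambda_k\phi_t(s)}$. Suppose also that each $\phi_t$ is nondecreasing and that $\lambda_i\ge\lambda_j$ for all $i\in G$ and $j\in B$. Then Theorem 4(b) holds for tests that assign $q_1,\dots,q_T$ and apply a cutoff to $\sum_t\phi_t(s_t)$. The proof is unchanged, because it uses independence across periods but not identical distributions.

### 7.3 A remaining question

Theorem 1 concerns agreement with the statistical benchmark in a fixed task set, while Theorem 3 allows the task set to vary. I do not characterize the fixed task sets, with $q$ violating (M) or (E), in which some $q$-test is always optimal although it may induce shirking.

## Appendix: Proofs

Write $w^{r,z}_k=w_k\theta_k(z|r)$. The set $S^0$ consists of the empty history, so $F_0(w)=\langle w,\mathbf 1\rangle^+$. The proof of Theorem 1 uses Theorems 2, 4, and 6, none of which relies on Theorem 1.

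### Proof of Lemma 1

I show by induction that no test has full-effort payoff above $F_T(w)$. This is clear for $T=0$. By the induction hypothesis, a test that starts with $r$ earns at most
$$\sum_{z\in S_r}F_{T-1}(w^{r,z})=\sum_{h\in S^{T-1}}\sum_{z\in S_r}\big\langle (w_kP_k(h))_k,\ \theta(z|r)\big\rangle^+\le F_T(w).\tag{8}$$
The inequality applies (4) separately for each $h$. Averaging over $r$ completes the induction. □

### Proof of Lemma 2

In a $q$-test, the potential scores do not depend on earlier submissions. If the verdict is nondecreasing, lowering a score therefore cannot help.

Let $r$ be group monotone, let $s\le z$, and put $\kappa=\min_{i\in G}\theta_i(z|r)/\theta_i(s|r)>0$. Then $\theta_j(z|r)/\theta_j(s|r)\le\kappa$ for every $j\in B$. Hence
$$\langle w,\theta(z|r)\rangle\ge\kappa\,\langle w,\theta(s|r)\rangle\quad\text{for all }w.\tag{9}$$
Apply (9) to $q$, absorbing the likelihoods of the other periods into $w$. Raising one score preserves the inequality $\langle w,P(h)\rangle>0$. □

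### A bound for pairs of types

Fix $i\in G$ and $j\in B$. A *likelihood ratio verdict* on $S^T$ equals $1$ where $P_i/P_j>c$ and $0$ where $P_i/P_j<c$, for some $c\ge0$. For $\alpha\in[0,1]$, let $N_\alpha$ be the one that is constant on the tie set and has $E_jN_\alpha=\alpha$. Put $R_T(\alpha)=E_iN_\alpha$.

The verdict $N_\alpha$ is pointwise nondecreasing in $\alpha$. By full support, $R_T$ is strictly increasing, and $R_0(\alpha)=\alpha$. The Neyman–Pearson lemma (Lehmann and Romano 2005, Theorem 3.2.1) states that
$$E_iV\le R_T(E_jV)\quad\text{for every verdict }V,\tag{10}$$
with equality for every likelihood ratio verdict. The next lemma extends this bound to adaptive tests and strategic agents.

**Lemma 3.** *If $q$ dominates every task used by a test or menu of length $T$, then $v_i\le R_T(v_j)$. In particular, this holds for every $q$-test.*

*Proof.* Consider a test, and use induction on $T$. The case $T=0$ is immediate. Fix $c\ge0$ and a first task $r$, and put $\alpha_z=\max_{s\le z}v_j(r,s)$. By the induction hypothesis,
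$$\max_{s\le z}v_i(r,s)\le R_{T-1}(\alpha_z).$$
By (1), the value of $v_i-cv_j$ conditional on $r$ is therefore at most
$$\sum_{h\in S^{T-1}}\sum_{z\in S_r}N_{\alpha_z}(h)\big[P_i(h)\theta_i(z|r)-cP_j(h)\theta_j(z|r)\big].$$

For fixed $h$, the function $z\mapsto N_{\alpha_z}(h)$ is nondecreasing with values in $[0,1]$. It is thus a convex combination of zero and the indicators of sets $\{z\ge s\}$. Applying (6) with the constant $cP_j(h)/P_i(h)$ bounds the inner sum by
$$\sum_{z\in S}\big[P_i(h)p_i(z)-cP_j(h)p_j(z)\big]^+.$$
Summing over $h$ and averaging over $r$ gives
$$v_i-cv_j\le\sum_{h\in S^T}\big[P_i(h)-cP_j(h)\big]^+.$$
When $c$ is a threshold of $N_{v_j}$ on $S^T$, the right side equals $R_T(v_j)-cv_j$. This completes the induction.

For a menu, apply the result to the test chosen by $i$ and use monotonicity of $R_T$. □

### Proof of Theorem 1

*Sufficiency.* By Lemmas 1 and 2, the Bayes test is an OFT and makes full effort optimal. If $q$ is exponential, it is optimal among menus by Theorem 4, since (I) implies dominance. If all good types have the same distribution on $q$, the same follows from Theorem 6 with $K=1$.

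*Necessity.* Statement (a) with $T=1$ gives (I).

Suppose (M) fails, so that $\rho=p_i/p_j$ is not nondecreasing for some $i\in G$ and $j\in B$. Let $s$ be the smallest score with $\rho(s)>\rho(s+1)$, and let $s'$ be the smallest score with $\rho(s')=\rho(s)$. Then $\rho$ is constant on $\{s',\dots,s\}$ and strictly smaller below $s'$.

Take $T=1$ and put weights $1$ on $i$, $c$ on $j$, and zero elsewhere, with $c$ slightly below $\rho(s)$. The only $q$-test that is an OFT passes on $A=\{z:\rho(z)>c\}$. The lowest score in $A$ is $s'$, so a strategic agent passes exactly when his potential score is at least $s'$. Passing only scores above $s+1$ instead changes the payoff by
$$-\sum_{z=s'}^{s+1}\big[p_i(z)-cp_j(z)\big].$$
As $c\uparrow\rho(s)$, this tends to $p_j(s+1)[\rho(s)-\rho(s+1)]>0$, contradicting (a).

Suppose (M) holds and (E) fails. By Theorem 2 and continuity, for some $T$ the Bayes test is strictly suboptimal on an open set of weights. Choose $w$ in this set and outside the finitely many hyperplanes $\langle w,P(h)\rangle=0$. The Bayes test is then the only $q$-test that is an OFT, again contradicting (a).

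*Every OFT.* Suppose (I) holds, $q$ is exponential, and all tasks are group monotone. I show by induction that every OFT for $w$ earns $F_T(w)$ against a strategic agent. The case $T=0$ is immediate.

Let $r$ be a first task used with positive probability. The continuation after $(r,z)$ is an OFT for $w^{r,z}$, and (8) holds with equality. By induction, this continuation earns $F_{T-1}(w^{r,z})$. Let $V_z$ be the cutoff verdict obtained from it by Theorem 4(b); when $T=1$, take the continuation itself. This verdict cannot earn more than $F_{T-1}(w^{r,z})$. Hence it attains that value, and $v_k(r,z)=E_kV_z$ whenever $w_k>0$.

Cutoff verdicts are totally ordered. Thus $\bar V_z=\max_{s\le z}V_s$ satisfies
$$E_k\bar V_z=\max_{s\le z}v_k(r,s)\quad\text{whenever }w_k>0.$$
If $\bar V_z(h)>V_z(h)$, then $V_s(h)>0$ for some $s<z$. Optimality of $V_s$ gives $\langle w^{r,s},P(h)\rangle\ge0$, and (9) then gives $\langle w^{r,z},P(h)\rangle\ge0$. Therefore $\bar V_z$ also attains $F_{T-1}(w^{r,z})$. By (1), the payoff conditional on $r$ is $\sum_zF_{T-1}(w^{r,z})=F_T(w)$. □

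### Proof of Theorem 2

*Step 1: Three types.* Regard each $\log p_k$ as a point modulo constants. Since (E) fails, two good types have distinct points, and some type lies off the line through them. If a bad type lies off that line, there is a noncollinear triple consisting of two good types and one bad type. Otherwise, such a triple is formed by a good type off the line, any bad type, and one of the original two good types whose point differs from that bad type's. Label the triple $1,2,b$.

For $i=1,2$, put $\ell_i=\log(p_i/p_b)$ and $D_i=-E_b\ell_i>0$. Each $\ell_i$ is nondecreasing by (M). In particular, $D_2\le-\ell_2(0)$, so
$$\gamma:=-\log p_2(0)-D_2\ge-\log p_b(0)>0.$$

The functions $\ell_1$, $\ell_2$, and $1$ are linearly independent. Hence the covariance matrix of $(\ell_1,\ell_2)$ under $p_b$ is nonsingular. Let $(Z_1,Z_2)$ be centered normal with this covariance and marginal densities $f_1,f_2$. Define
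$$H(y_1,y_2)=\Pr(Z_1>y_1\text{ or }Z_2>y_2).$$

*Step 2: Constants.* The derivative of $H(a-\mu D_1,\mu\gamma)$ with respect to $\mu$ at zero is
$$D_1f_1(a)\Pr(Z_2\le0\mid Z_1=a)-\gamma f_2(0)\Pr(Z_1\le a\mid Z_2=0).$$
This tends to $-\gamma f_2(0)<0$ as $a\to\infty$. Fix $a$ for which it is negative, and then fix $\mu>0$ with $H(a-\mu D_1,\mu\gamma)<H(a,0)$.

Nonsingularity also gives $\Pr(Z_2>0)<H(a,0)$. We can therefore fix $\varepsilon>0$ such that, with $a_1=a-\mu D_1-\varepsilon$ and $a_2=\mu\gamma-\varepsilon$,
$$H^*:=\max\{\Pr(Z_2>-2\varepsilon),\ H(a_1,a_2)\}<H(a,0).\tag{11}$$

*Step 3: The prior.* Let $m=\lfloor\mu\sqrt T\rfloor$, with $T$ large enough that $1\le m<T$. Define
$$Y_i=\frac1{\sqrt T}\sum_{t=1}^T\big(\ell_i(s_t)+D_i\big),\qquad Y_i'=\frac1{\sqrt T}\sum_{t=m+1}^T\big(\ell_i(s_t)+D_i\big).$$
Under $P_b$, both $(Y_1,Y_2)$ and $(Y_1',Y_2')$ converge in distribution to $(Z_1,Z_2)$ by the central limit theorem. Take
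$$w_1=e^{TD_1-a\sqrt T},\qquad w_2=e^{TD_2},\qquad w_b=1,$$
with zero weight elsewhere. Then $w_1P_1>P_b$ exactly when $Y_1>a$, and $w_2P_2>P_b$ exactly when $Y_2>0$. By (3) and Lemma 2, the error of the Bayes test is at least
$$P_b(Y_1>a\text{ or }Y_2>0)\longrightarrow H(a,0).\tag{12}$$

*Step 4: The test.* If the first $m$ submitted scores are all zero, pass exactly when $Y_1'>a_1$ or $Y_2'>a_2$. Otherwise, pass exactly when $Y_2>-\varepsilon$.

For any number of independent draws, the identity $P_i=e^{\sum_t\ell_i(s_t)}P_b$ implies
$$P_i\Big(\sum_t\ell_i(s_t)\le y\Big)\le e^y.\tag{13}$$
Type $1$ can submit $m$ zeros and then use full effort. By (13),
$$w_1(1-v_1)\le w_1e^{a_1\sqrt T-(T-m)D_1}\le e^{-\varepsilon\sqrt T}.$$
Type $2$ can use full effort throughout. Applying (13) to each branch of the test gives
$$w_2(1-v_2)\le e^{-\varepsilon\sqrt T}+w_2\,p_2(0)^m\,e^{a_2\sqrt T-(T-m)D_2}\le(1+e^\gamma)e^{-\varepsilon\sqrt T}.$$

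Now consider any strategy of type $b$. Evaluate $Y_i$ and $Y_i'$ at his potential scores, which can only increase them. The event $Y_2-Y_2'>\varepsilon$ depends only on the first $m$ draws and has probability $O(m/T)$ by Chebyshev's inequality. Outside this event, passing on the second branch requires $Y_2'>-2\varepsilon$. The branch is determined by period $m$, and $(Y_1',Y_2')$ is independent of everything that has happened by then. Consequently,
$$v_b\le O(m/T)+\max\big\{P_b(Y_2'>-2\varepsilon),\ P_b(Y_1'>a_1\text{ or }Y_2'>a_2)\big\}.$$

The error of this test thus has limit superior at most $H^*$. By (11) and (12), there is $\delta>0$ such that, for all large $T$, it is strictly below $1-\delta$ times the Bayes error. For each such $T$, the inequality survives a small perturbation to full support.

Finally, under (I), any test in which full effort is optimal for every type earns at most $F_T(w)$ by Lemma 1. It cannot be optimal. □

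### Proof of Theorem 3

Let $1,2\in G$ and $b\in B$. Write $N^i_\alpha$ and $R^i_T$ for the Neyman–Pearson verdicts and powers associated with $(i,b)$. Given a $q$-test of length $T\ge1$, define
$$\alpha_z=\max_{s\le z}v_b(q,s),\qquad\bar v_i=\sum_zp_i(z)R^i_{T-1}(\alpha_z).$$

**Lemma 4.** *For $i=1,2$, we have $v_i\le\bar v_i\le R_T^i(v_b)$. If $v_i=\bar v_i$ for both $i$, then some verdict $V$ satisfies $E_kV=v_k$ for $k=1,2,b$.*

*Proof.* Lemma 3 gives
$$\max_{s\le z}v_i(q,s)\le R^i_{T-1}(\alpha_z),\tag{14}$$
so $v_i\le\bar v_i$. The verdict $(z,h)\mapsto N^i_{\alpha_z}(h)$ has expectation $v_b$ under $P_b$ and $\bar v_i$ under $P_i$. The second inequality therefore follows from (10).

For the last statement, use induction on $T$. By full support, (14) holds with equality for both $i$ and every $z$. Let $z^*\le z$ be the smallest score with $v_b(q,z^*)=\alpha_z$. Then $\alpha_{z^*}=\alpha_z$, and for $s<z^*$,
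$$v_i(q,s)\le R^i_{T-1}(v_b(q,s))<R^i_{T-1}(\alpha_z).$$
Equality in (14) at $z^*$ forces $v_i(q,z^*)=R^i_{T-1}(v_b(q,z^*))$ for both $i$.

If $T>1$, both inequalities of the lemma are therefore equalities for the continuation at $z^*$. The induction hypothesis supplies a verdict $V_z$ on $S^{T-1}$ with $E_bV_z=\alpha_z$ and $E_iV_z=R^i_{T-1}(\alpha_z)$ for $i=1,2$. If $T=1$, take $V_z=\alpha_z$. In either case, $V(z,h)=V_z(h)$ has the required expectations. □

I first construct a task $q^0$ that is Blackwell equivalent to $q$ and strictly helps the principal.

*Case 1: (M) fails.* Take $T=1$ and the weights and set $A$ from the proof of Theorem 1. By (1), every $q$-test has the full-effort payoff of some nondecreasing verdict. The unique maximizer in (2) is the indicator of $A$, which is not nondecreasing because $s\in A$ and $s+1\notin A$. Hence the best $q$-test earns less than $F_1(w)$. Let $q^0$ relabel the scores so that those in $A$ are the highest. Passing on these scores earns $F_1(w)$.

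*Case 2: (M) holds and (E) fails.* Take a large $T$ and the weights on $\{1,2,b\}$ from the proof of Theorem 2. A best $q$-test earns more than $F_T(w)$, so no verdict reproduces its values for these three types under full effort. By Lemma 4, it satisfies $\bar v_i\ge v_i$ for both $i$, with at least one strict inequality.

Let $q^0$ give potential score $2z+1$ with probability $(1-\eta)p_k(z)$ and $2z$ with probability $\eta p_k(z)$. Assign $q^0$ first and $q$ thereafter. Use verdict $N^1_{\alpha_s}$ after a submission of $2s+1$, and $N^2_{\alpha_s}$ after a submission of $2s$.

These verdicts are nondecreasing by (M), so each gives type $b$ the value $\alpha_s$. Since $\alpha_s$ is nondecreasing in $s$, his overall value remains $v_b$. Type $2$ obtains at least $\bar v_2$ by submitting $2z$. Type $1$ obtains at least $(1-\eta)\bar v_1$ by submitting $2z+1$ whenever he can. For small $\eta>0$, this test beats every $q$-test.

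In either case, obtain $q'$ from $q^0$ by replacing the potential score with a uniform draw with small positive probability. Then $q'$ is a garbling of $q$. It strictly reduces every nonzero total variation distance between types, and some two types differ on $q$, so $q$ is not a garbling of $q'$. By continuity, the strict improvement survives this change and a small perturbation of the prior to full support. □

### Proof of Theorem 4

First consider the normalization of (5). If all $p_k$ coincide, take $\lambda_k=0$ and $\phi(s)=s$. Otherwise, $\phi$ is nonconstant and $\lambda_i\ne\lambda_j$ for some $i\in G$ and $j\in B$. Reversing the signs of $\lambda$ and $\phi$ if necessary, suppose $\lambda_i>\lambda_j$. Then (M) for this pair makes $\phi$ nondecreasing, and (M) for the other pairs gives $\min_G\lambda_k\ge\max_B\lambda_k$.

*(a) implies (b).* The cutoff verdicts form a continuous, pointwise nondecreasing path $(V_\beta)_{\beta\in[0,1]}$ from $V_0=0$ to $V_1=1$. Each makes full effort optimal by Lemma 2. For every $i\in G$ and $j\in B$, the ratio $P_i/P_j$ is a nondecreasing function of $\Phi$. Hence each $V_\beta$ is a likelihood ratio verdict for every such pair.

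Given a menu with values $v$, take the smallest $\beta$ such that $E_iV_\beta\ge v_i$ for all $i\in G$. Equality holds for some good type $i$: by continuity if $\beta>0$, and because both sides are zero if $\beta=0$. For any $j\in B$, applying (10) and Lemma 3 to the pair $(i,j)$ gives
$$R_T(E_jV_\beta)=E_iV_\beta=v_i\le R_T(v_j).$$
Since $R_T$ is strictly increasing, $E_jV_\beta\le v_j$.

*(b) implies (c).* A cutoff test earns at most $F_T(w)$, and the Bayes test earns this amount by Lemma 2.

*(c) implies (d).* This is immediate.

*(d) implies (a).* Suppose (6) fails, and put weights $1$ on $i$ and $c$ on $j$. Assigning $r$ and passing scores of at least $s$ earns more than $F_1(w)$. By (1), a one-period $q$-test has the full-effort payoff of the verdict $z\mapsto\max_{s\le z}V(s)$, which is at most $F_1(w)$. □

### Proof of Theorem 5

Suppose $x_i>x_j$. Inequality (6) is automatic for $s=0$. For $s=1$, its right side is piecewise linear in $c$, with kinks at $(1-x_i)/(1-x_j)$ and $x_i/x_j$, and is zero beyond the second kink. The left side is linear and decreasing, and the inequality holds at $c=0$. Thus (6) holds for all $c$ if and only if it holds at the two kinks. These two conditions are the ratio inequalities in (7).

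Theorem 4 now shows that (c) implies (a). Clearly (a) implies (b). By Theorem 4 again, it remains only to derive (M) from (b).

When $T=2$, a nondecreasing verdict gives a type with success probability $x$ the value
$$\beta_0+\beta_1(2x-x^2)+\beta_2x^2,\qquad\beta_1,\beta_2\ge0.\tag{15}$$
Here $\beta_0=V(0,0)$, $\beta_0+\beta_1$ is the average of $V(0,1)$ and $V(1,0)$, and $\beta_0+\beta_1+\beta_2=V(1,1)$. Consider three types with $x_1<x_2<x_3$.

*Good, bad, good.* Use weights $(1-\omega,1,\omega)$, so the payoff is $\omega(v_3-v_2)-(1-\omega)(v_2-v_1)$. Both $2x-x^2$ and $x^2$ are strictly increasing on $[0,1]$. Hence, for small $\omega>0$, every function in (15) earns at most zero.

Now pass with probability $x_2$ after a first failure, and require a second success after a first success. This test gives value $x_2+x(x-x_2)^+$ and earns $\omega x_3(x_3-x_2)>0$, contradicting (b).

*Bad, good, bad.* Use weights $(\omega,1,1-\omega)$, so the payoff is $\omega(v_2-v_1)-(1-\omega)(v_3-v_2)$. Pass with probability $x_3$ after a first success, and require a success in the second period after a first failure. For $x\le x_3$, this gives value $xx_3+(1-x)x$.

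For this function, $2x-x^2$, and $x^2$, the ratios of the secant slope on $[x_2,x_3]$ to that on $[x_1,x_2]$ are, respectively,
$$\frac{1-x_2}{1+x_3-x_1-x_2}<\frac{2-x_2-x_3}{2-x_1-x_2}<\frac{x_2+x_3}{x_1+x_2}.$$
The first inequality holds because adding $1-x_3$ to the numerator and denominator raises a fraction below one. The second holds because the last fraction exceeds one. Choose $\omega$ so that $2x-x^2$ earns zero. Every function in (15) then earns at most zero, while the new test earns a positive amount. This again contradicts (b).

Since good and bad types do not tie on $q$, either all good types lie above all bad types or all lie below. In the latter case, put equal weights on a good type $i$ and a bad type $j$ with $\theta_i(1|r)>\theta_j(1|r)$ for some $r$. For $T=1$, every $q$-test has $v_i\le v_j$, whereas passing a success on $r$ earns a positive payoff. This contradicts (b), so (M) holds. □

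### Proof of Theorem 6

*The bound.* I first show that $\langle w,v\rangle\le F_T(w)$ whenever $w$ vanishes on all good types but one, say $i$. For a menu, it suffices to consider the test that $i$ chooses. Use induction on $T$, the case $T=0$ being immediate.

Given first task $r$ and potential score $z$, let $\sigma(z)\le z$ be an optimal submission for $i$. Every bad type can use the same rule. The payoff conditional on $r$ is therefore at most
$$\sum_z\big\langle w^{r,z},v(r,\sigma(z))\big\rangle\le\sum_zF_{T-1}(w^{r,z})\le F_T(w),$$
by the induction hypothesis and (8).

Now fix arbitrary weights and a menu. Partition $G$ into $K$ classes according to $p_i$. For a class $C$, let $w(C)$ be its total weight and $P_C$ its common law. Apply the preceding bound with weight $w(C)$ on the member of $C$ with the highest value, and with the original weights on $B$. This gives
$$\sum_h\min\Big\{w(C)P_C(h),\sum_{j\in B}w_jP_j(h)\Big\}\le\sum_{i\in C}w_i(1-v_i)+\sum_{j\in B}w_jv_j.$$
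Sum over classes. The left side is at least (3), because $y\mapsto\min\{y,d\}$ is subadditive on $\mathbb R_+$ for $d\ge0$. The right side is at most $K$ times the error of the menu. By Lemma 2, (3) is the error of the Bayes test.

*Sharpness.* The case $K=1$ is trivial. For $K\ge2$, choose representatives $1,\dots,K$ of the classes. Define $\ell_i$, $D_i$, and $Y_i$ relative to $b$ as in the proof of Theorem 2. Let $d_i>0$ be the standard deviation of $\ell_i$ under $p_b$. Under $P_b$, the vector $(Y_i/d_i)_i$ converges in distribution to a jointly normal vector $(W_i)_i$ with standard marginals. By assumption, its pairwise correlations lie strictly between $-1$ and $1$.

Fix $y>0$ and $\varepsilon>0$. Take $w_b=1$ and $w_i=e^{TD_i-yd_i\sqrt T}$, with zero weight elsewhere. As in (12), the limit inferior of the Bayes error is at least $\Pr(\max_iW_i>y)$.

Offer $K$ tests that assign only $q$, the $i$th of which passes when $Y_i>(y-\varepsilon)d_i$. Their verdicts are nondecreasing. By (13), $w_i(1-v_i)\le e^{-\varepsilon d_i\sqrt T}$, while $v_b\to\Pr(W_1>y-\varepsilon)$. Letting $\varepsilon\downarrow0$ shows that any valid constant is at least
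$$\frac{\Pr(\max_iW_i>y)}{\Pr(W_1>y)}.$$
For $i\ne i'$, the variance of $W_i+W_{i'}$ is less than $4$. Hence, as $y\to\infty$,
$$\Pr(W_i>y,\ W_{i'}>y)\le\Pr(W_i+W_{i'}>2y)=o\big(\Pr(W_1>y)\big).$$
By Bonferroni's inequalities, the ratio tends to $K$. □
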